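\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\SH}{\mathcal{S}(\mathcal{H})}
\newcommand{\ttr}{\mathtt{r}}
\newcommand{\tta}{\mathtt{a}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title[Concavity of auxiliary functions via geometric means]{Concavity of the
R\'enyi and Augustin Auxiliary Functions via Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The auxiliary functions of a classical-quantum channel are scaled versions of its
R\'enyi and Augustin information, and they appear in the formulas for error
exponents and strong converse exponents. Cheng, Gao and Hsieh proved that their
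Petz and sandwiched versions are concave in $s\in(-1,0)$. Their proof treats the
four functions separately and relies on complex interpolation and on Devinatz's
factorization theorem. For the two Augustin functions it requires a
finite-dimensional space, or more generally a finite von Neumann algebra.

We give one short proof for all four functions. Given reference states for two
orders, we take the geometric mean of suitable powers of them. Two applications of
H\"older's inequality show that this yields a reference state for an intermediate
order, for all channel outputs at once. The proof works on every separable Hilbert
space and in every semifinite von Neumann algebra, so it also removes the
finiteness assumption for the Augustin functions. As a consequence, on a separable
Hilbert space and for a finitely supported prior, all four functions are continuous
on $(-1,0)$.
\end{abstract}
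\maketitle

\section{Introduction}\label{sec:intro}

At a fixed transmission rate, the error probability or the success probability of
an optimal channel code typically decays exponentially in the blocklength. The
exponents are expressed through Legendre transforms of \emph{auxiliary functions},
which go back to Gallager \cite{Gal68}. For a classical-quantum channel
$\mathscr W:x\mapsto W_x$ and a prior $P$, these are
\begin{equation}\label{eq:E0}
E_0^{\ttr,(t)}(s,P):=s\,I^{\ttr,(t)}_{\frac1{1+s}}(P,\mathscr W),\qquad
E_0^{\tta,(t)}(s,P):=s\,I^{\tta,(t)}_{\frac1{1+s}}(P,\mathscr W).
\end{equation}
Here $I^{\ttr,(t)}_\alpha$ and $I^{\tta,(t)}_\alpha$ are the R\'enyi and Augustin
information, and $(t)$ indicates the underlying divergence: $(t)=\{\,\}$ for
Petz's \cite{Pet86} and $(t)=*$ for the sandwiched one \cite{MDS13,WWY14}. The
range $s\in(-1,0)$, that is $\alpha>1$, belongs to rates above capacity, where the
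sandwiched functions determine the strong converse exponent \cite{MO17,MO21}.
Concavity in $s$ is what allows minimax and duality theorems to be applied to these
exponents.

Holevo \cite{Hol00} asked whether Gallager's concavity survives in the quantum
setting. For Petz's R\'enyi function this was shown on $[0,1]$ by Fujii, Nakamoto
and Yanagi \cite{FNY06}, and for $s\ge0$ by Cheng and Hsieh \cite{CH16}. Mosonyi and
Ogawa \cite{MO17} treated the other versions for $s\geq0$. The range $(-1,0)$ was
settled for all four functions in \eqref{eq:E0} by Cheng, Gao and Hsieh
\cite[Theorems 11 and 12]{CGH22}, with the tools listed in Table~\ref{table}. Their
argument for the Augustin functions needs reference states bounded below, and so
does not extend to infinite-dimensional Hilbert spaces. In finite dimensions there
are also asymptotic approaches to the two sandwiched functions. Hayashi and
Tomamichel \cite[Corollary 10]{HT16} use pinching to prove that
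$(\alpha-1)I_\alpha^{\ttr,*}$ is convex in $\alpha$. Mosonyi and Ogawa \cite{MO21}
obtain the sandwiched Augustin case within their study of constant composition
codes, which rests on the log-Euclidean divergence, pinching and an additivity
theorem.

The contribution of this paper is a single elementary proof of the concavity of all
four functions on $(-1,0)$ (Theorem~\ref{theo:main}). It holds on any separable
Hilbert space and for any probability mass function $P$, and
Appendix~\ref{app:vN} carries it over to semifinite von Neumann algebras. For
finitely supported priors it gives continuity in $s$ in infinite dimensions
(Corollary~\ref{coro}), which is the last question listed in
\cite[Section 7]{CGH22}. The equicontinuity in the prior proved in \cite{CGH22} is a
separate result, which we neither use nor reprove.

Our technique is the following. Each information quantity is an infimum over a
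reference state $\sigma$, which enters only through the inverse of a power
$\sigma^u$. Given invertible reference states $\sigma_0,\sigma_1$ for two orders, put
$A_j=\sigma_j^{u_j}$. The geometric mean $G=A_0\#A_1$ and its inverse factor through
the same unitary $U$:
\begin{equation}\label{eq:factor}
G=A_0^{1/2}\,U\,A_1^{1/2},\qquad G^{-1}=A_0^{-1/2}\,U\,A_1^{-1/2}.
\end{equation}
Let $u=(u_0+u_1)/2$. H\"older's inequality for the first product shows that
$G^{1/u}$ has trace at most one. H\"older's inequality for the second bounds the
divergence of any state from $G^{1/u}$. Since $G$ does not depend on that state, the
bound can be averaged over the channel outputs either before or after taking
logarithms. These two choices give the R\'enyi and the Augustin case.

Several ideas here have precedents. For classical channels, Nakibo\u{g}lu
\cite[Lemma 17]{Nak19} proves convexity in the order by applying H\"older's
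inequality to a pointwise geometric mean of two reference measures, and our argument
is a noncommutative version of his. Cheng and Hsieh \cite{CH16} use matrix geometric
means for $s\ge0$, applied to powers of the channel outputs. The factorization
\eqref{eq:factor} is classical \cite[Chapter 4]{Bha07}. The reduction to midpoints
appears in \cite{CGH22} for Petz's R\'enyi function. The mean $G$ is also implicit
there: the analytic function supplied by Devinatz's theorem can be taken to be
$w(\zeta)=A_0^{1/2}(A_0^{-1/2}A_1A_0^{-1/2})^{\zeta/2}$, and
$w(\frac12)w(\frac12)^*=G$. What we add is that \eqref{eq:factor} alone settles all
four cases, and that the resulting bounds survive the passage to reference states
without a bounded inverse.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation and
lists the standard facts we use. Section~\ref{sec:mean} constructs the intermediate
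reference state, and Section~\ref{sec:concave} deduces the concavity.
Section~\ref{sec:concl} concludes.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{8.3cm}l@{}}
\toprule
Function & Tools in \cite{CGH22} & Algebras in \cite{CGH22}\\
\midrule
$E_0^{\ttr,*}$ & interpolation of amalgamated $L_p$ spaces \cite{JP10} & semifinite\\[2pt]
$E_0^{\ttr}$ & Sibson's identity, conditional expectations, H\"older's inequality & semifinite\\[2pt]
$E_0^{\tta,*}$, $E_0^{\tta}$ & continuity in $P$, rational priors, tensor powers,
Devinatz's theorem \cite{Dev61}, complex interpolation & finite\\
\bottomrule
\end{tabular}
\medskip
\caption{The earlier proofs of concavity on $(-1,0)$. Here all four cases follow
from Proposition~\ref{prop:key}, in every semifinite algebra.}\label{table}
\end{table}

\section{Preliminaries and Notation}\label{sec:prelim}

Let $\mathcal H$ be a separable Hilbert space and $\SH$ its set of density
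operators. Outside the appendices all operators are bounded, and \emph{invertible}
means having a bounded inverse. For $0<p<\infty$ put
$\|X\|_p=(\Tr|X|^p)^{1/p}\in[0,\infty]$. These quantities are unitarily invariant
and monotone on positive operators, and $\|X^*X\|_p=\|XX^*\|_p=\|X\|_{2p}^2$. They
obey monotone convergence: if $X\ge0$ and $0\le Y_n\uparrow Y$, then
$\|XY_nX\|_p\uparrow\|XYX\|_p$. H\"older's inequality
\begin{equation}\label{eq:holder}
\|XY\|_p\le\|X\|_{p_0}\|Y\|_{p_1},\qquad \tfrac1p=\tfrac1{p_0}+\tfrac1{p_1},
\end{equation}
holds for all positive exponents, including those below one
\cite[Theorem 4.2]{FK86}.

The \emph{geometric mean} of positive invertible operators is
\begin{equation}\label{eq:mean}
A_0\#A_1:=A_0^{1/2}\big(A_0^{-1/2}A_1A_0^{-1/2}\big)^{1/2}A_0^{1/2}.
\end{equation}
It is the unique positive solution $G$ of $GA_0^{-1}G=A_1$. This equation is
equivalent to $GA_1^{-1}G=A_0$, so the mean is symmetric. Since the square root is
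operator monotone, the mean is nondecreasing in each argument \cite{KA80}.

\subsection{Quantum Entropies}
We treat the two divergences together. To an order $\alpha\in(1,\infty)$ attach the
exponents
\[
z:=\begin{cases}1,&\text{Petz},\\ \alpha,&\text{sandwiched},\end{cases}
\qquad u:=\frac{\alpha-1}{z},\qquad v:=\frac{\alpha}{z}.
\]
For $\rho,\sigma\in\SH$ let
\begin{equation}\label{eq:Q}
Q^{(t)}_\alpha(\rho\|\sigma):=\sup_{\delta>0}
\big\|\rho^{v/2}(\sigma^u+\delta)^{-1}\rho^{v/2}\big\|_z^z,\qquad
D^{(t)}_\alpha(\rho\|\sigma):=\frac{\log Q^{(t)}_\alpha(\rho\|\sigma)}{\alpha-1}.
\end{equation}
For invertible $\sigma$ one may put $\delta=0$, which gives the familiar expressions
$Q_\alpha=\Tr[\rho^\alpha\sigma^{1-\alpha}]$ and
$Q^*_\alpha=\Tr[(\rho^{1/2}\sigma^{\frac{1-\alpha}\alpha}\rho^{1/2})^\alpha]$. In
general, \eqref{eq:Q} agrees with the usual definitions, as we check in
Appendix~\ref{app:def}. The proof of concavity uses one standard property of these
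divergences:
\begin{equation}\label{eq:mono}
\alpha\mapsto D^{(t)}_\alpha(\rho\|\sigma)\ \text{ is nonnegative and nondecreasing on }(1,\infty).
\end{equation}
See \cite{MDS13} for the sandwiched divergence of matrices, and
\cite{BST18,Hia18,Jen18} for both divergences in arbitrary von Neumann algebras.

\subsection{R\'enyi and Augustin Information}
Let $\mathscr W:x\mapsto W_x\in\SH$ be a channel and $P$ a probability mass function
on its inputs. Sums over $x$ run over the support of $P$, which may be infinite. For
$\alpha>1$, the R\'enyi and Augustin information are given by
\begin{align}
(\alpha-1)I_\alpha^{\ttr,(t)}(P,\mathscr W)&=\inf_{\sigma\in\SH}\ \log\sum_xP(x)\,Q^{(t)}_\alpha(W_x\|\sigma),\label{eq:Ir}\\
(\alpha-1)I_\alpha^{\tta,(t)}(P,\mathscr W)&=\inf_{\sigma\in\SH}\ \sum_xP(x)\log Q^{(t)}_\alpha(W_x\|\sigma).\label{eq:Ia}
\end{align}
The sum in \eqref{eq:Ir} is the value of $Q^{(t)}_\alpha$ on the pair of
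block-diagonal states $\bigoplus_xP(x)W_x$ and $\bigoplus_xP(x)\sigma$. On $(-1,0)$
the auxiliary functions \eqref{eq:E0} take values in $[-\infty,0]$, and concavity is
meant in the usual sense for extended-valued functions.

\section{Geometric Means and H\"older's Inequality}\label{sec:mean}

In this section we first record a Cauchy--Schwarz inequality for the geometric mean
and its inverse. We then use it to construct the intermediate reference state.

\begin{lemm}[Cauchy--Schwarz Inequality for the Geometric Mean]\label{lemm:cs}
Let $A_0,A_1$ be positive and invertible, let $G=A_0\#A_1$, and let $X_0,X_1\ge0$.
If $p,p_0,p_1>0$ satisfy $\frac2p=\frac1{p_0}+\frac1{p_1}$, then for either sign
\[
\|X_0G^{\pm1}X_1\|_p^2\le\|X_0A_0^{\pm1}X_0\|_{p_0}\,\|X_1A_1^{\pm1}X_1\|_{p_1}.
\]
\end{lemm}

\begin{proof}
The operator $U=A_0^{-1/2}GA_1^{-1/2}$ is invertible, and $GA_0^{-1}G=A_1$ says that
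$U^*U=1$. So $U$ is unitary and $G=A_0^{1/2}UA_1^{1/2}$. Inverting and taking
adjoints gives $G^{-1}=A_0^{-1/2}UA_1^{-1/2}$. By \eqref{eq:holder},
\[
\|X_0G^{\pm1}X_1\|_p\le\|X_0A_0^{\pm1/2}\|_{2p_0}\,\|A_1^{\pm1/2}X_1\|_{2p_1},
\]
and squaring proves the claim.
\end{proof}

Given $1<\alpha_0<\alpha_1<\infty$, define their \emph{middle order} $\alpha$ to be
their arithmetic mean in the Petz case and their harmonic mean in the sandwiched
case. Write $z_j,u_j,v_j$ for the exponents attached to $\alpha_j$. The triple
$(1/z,u,v)$ equals $(1,\alpha-1,\alpha)$ in the first case and
$(1/\alpha,1-1/\alpha,1)$ in the second. Hence in both cases
\begin{equation}\label{eq:mid}
\frac2z=\frac1{z_0}+\frac1{z_1},\qquad 2u=u_0+u_1,\qquad 2v=v_0+v_1.
\end{equation}
The weights $\lambda_j:=z/(2z_j)$ therefore satisfy $\lambda_0+\lambda_1=1$ and
$\lambda_0\alpha_0+\lambda_1\alpha_1=\alpha$.

\begin{prop}[An Intermediate Reference State]\label{prop:key}
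Let $(t)=\{\,\}$ or $*$, and let $\alpha$ be the middle order of
$1<\alpha_0<\alpha_1<\infty$. For all $\sigma_0,\sigma_1\in\SH$ there is
$\sigma\in\SH$ such that
\begin{equation}\label{eq:key}
Q^{(t)}_\alpha(\rho\|\sigma)\le
Q^{(t)}_{\alpha_0}(\rho\|\sigma_0)^{\lambda_0}\,
Q^{(t)}_{\alpha_1}(\rho\|\sigma_1)^{\lambda_1}\qquad\text{for every }\rho\in\SH.
\end{equation}
\end{prop}

\begin{proof}
For positive invertible $B_0,B_1$ and $H=B_0\#B_1$, we have
\begin{equation}\label{eq:chain}
\big\|\rho^{v/2}H^{-1}\rho^{v/2}\big\|_z^2
\le\big\|\rho^{v_0/2}H^{-1}\rho^{v_1/2}\big\|_z^2
\le\prod_{j=0,1}\big\|\rho^{v_j/2}B_j^{-1}\rho^{v_j/2}\big\|_{z_j}.
\end{equation}
The second inequality is Lemma~\ref{lemm:cs}. The first is an identity in the
sandwiched case, where $v=v_0=v_1=1$. In the Petz case $z=1$, and it holds because
$\rho^{v/2}H^{-1}\rho^{v/2}$ is positive and has the same trace as
$\rho^{v_0/2}H^{-1}\rho^{v_1/2}$.

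Put $A_j=\sigma_j^{u_j}$, so that $\|A_j\|_{1/u_j}=1$.

\emph{Invertible states.} Let $G=A_0\#A_1$. Lemma~\ref{lemm:cs} with $X_0=X_1=1$
gives $\|G\|_{1/u}\le1$. Hence the state $\sigma=G^{1/u}/\Tr[G^{1/u}]$ satisfies
$\sigma^{-u}\le G^{-1}$. By \eqref{eq:chain} with $B_j=A_j$,
\begin{equation}\label{eq:done}
Q^{(t)}_\alpha(\rho\|\sigma)^{2/z}\le
Q^{(t)}_{\alpha_0}(\rho\|\sigma_0)^{1/z_0}\,Q^{(t)}_{\alpha_1}(\rho\|\sigma_1)^{1/z_1},
\end{equation}
which is \eqref{eq:key}.

\emph{General states.} As $\eps\downarrow0$, the operators
$G_\eps=(A_0+\eps)\#(A_1+\eps)$ decrease strongly to some $G\ge0$. For a finite-rank
projection $e$, Lemma~\ref{lemm:cs} gives
\[
\|eGe\|_{1/u}^2\le\|eG_\eps e\|_{1/u}^2
\le\|eA_0e+\eps e\|_{1/u_0}\,\|eA_1e+\eps e\|_{1/u_1}.
\]
Letting $\eps\downarrow0$ yields $\|eGe\|_{1/u}\le1$. Taking $e$ below the spectral
projections $\mathbf 1_{(1/n,\infty)}(G)$ shows first that these have finite rank,
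and then that $\|G\|_{1/u}\le1$. So there is a state $\sigma$ with $\sigma^u\ge G$:
normalize $G^{1/u}$ as above, or take any state if $G=0$. For every $\delta>0$,
\begin{equation}\label{eq:resolvent}
(\sigma^u+\delta)^{-1}\le(G+\delta)^{-1},\qquad
(G_\eps+\delta)^{-1}\uparrow(G+\delta)^{-1},\qquad
(G_\eps+\delta)^{-1}\le G_\eps^{-1}.
\end{equation}
By monotone convergence,
\[
Q^{(t)}_\alpha(\rho\|\sigma)^{2/z}\le\sup_{\eps>0}\big\|\rho^{v/2}G_\eps^{-1}\rho^{v/2}\big\|_z^2 .
\]
Now \eqref{eq:chain} with $B_j=A_j+\eps$ and the definition \eqref{eq:Q} give
\eqref{eq:done} again.
\end{proof}

\section{Properties of Auxiliary Functions}\label{sec:concave}

We now prove the concavity in the order, and then deduce the continuity.

\begin{theo}[Concavity of the Petz and Sandwiched Forms in Order]\label{theo:main}
Let $\mathcal H$ be a separable Hilbert space, $\mathscr W:x\mapsto W_x\in\SH$ a
channel, and $P$ a probability mass function. For $(t)=\{\,\}$ and $(t)=*$, the maps
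\[
s\mapsto E_0^{\ttr,(t)}(s,P)\qquad\text{and}\qquad s\mapsto E_0^{\tta,(t)}(s,P)
\]
are concave on $(-1,0)$.
\end{theo}

\begin{proof}
Let $E_0$ be one of the four functions, and let $\phi(\alpha)=(\alpha-1)I_\alpha$ be
the corresponding quantity in \eqref{eq:Ir} or \eqref{eq:Ia}. By \eqref{eq:mono},
$\phi:(1,\infty)\to[0,\infty]$ is nondecreasing.

Let $\alpha$ be the middle order of $\alpha_0<\alpha_1$. Take any states
$\sigma_0,\sigma_1$ and apply \eqref{eq:key} to each $\rho=W_x$, with the same
$\sigma$. In the Augustin case, take logarithms and average over $P$. In the R\'enyi
case, average over $P$, use the scalar H\"older inequality
\[
\sum_xP(x)f_x^{\lambda_0}g_x^{\lambda_1}\le
\Big(\sum_xP(x)f_x\Big)^{\lambda_0}\Big(\sum_xP(x)g_x\Big)^{\lambda_1},
\]
and take logarithms. In both cases the infimum over $\sigma_0$ and $\sigma_1$ gives
\begin{equation}\label{eq:midconvex}
\phi(\alpha)\le\lambda_0\phi(\alpha_0)+\lambda_1\phi(\alpha_1),\qquad
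\alpha=\lambda_0\alpha_0+\lambda_1\alpha_1.
\end{equation}

Next we show that $\phi$ is convex. Fix $\beta_0<\beta_1$ at which $\phi$ is finite,
and let $\ell(\alpha)=b+c\alpha$ agree with $\phi$ at both points. The set
$\{\alpha\in[\beta_0,\beta_1]:\phi(\alpha)\le\ell(\alpha)\}$ contains the endpoints,
and by \eqref{eq:midconvex} it is closed under taking middle orders. It therefore
contains all dyadic subdivision points, in the variable $\alpha$ or $1/\alpha$, and
is dense. For $\alpha\in(\beta_0,\beta_1)$ choose $\gamma_n\downarrow\alpha$ in this
set. Then $\phi(\alpha)\le\phi(\gamma_n)\le\ell(\gamma_n)\to\ell(\alpha)$.

Finally, $-E_0(s,P)=(1+s)\,\phi\big(\frac1{1+s}\big)$. The bound $\phi\le\ell$ thus
reads $-E_0(s,P)\le b(1+s)+c$ on the corresponding interval of $s$, with equality at
its endpoints. This is the concavity of $E_0$.
\end{proof}

\begin{coro}[Continuity in Order]\label{coro}
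If in addition $P$ has finite support, then the four functions in
Theorem~\ref{theo:main} are finite and continuous on $(-1,0)$.
\end{coro}

\begin{proof}
A finite concave function on an open interval is continuous, so we only need
finiteness. For $\alpha>1$, Jensen's inequality gives
$I_\alpha^{\tta,(t)}\le I_\alpha^{\ttr,(t)}$, and $D^*_\alpha\le D_\alpha$ by
\cite{BST18,Jen18}. It remains to bound Petz's R\'enyi information. Let
$S=\sum_xP(x)W_x^\alpha$. Since $\|\cdot\|_p^p$ is subadditive for $p\le1$
\cite[Theorem 4.9]{FK86}, we have
$c:=\Tr[S^{1/\alpha}]\le\sum_xP(x)^{1/\alpha}<\infty$. The state
$\sigma=S^{1/\alpha}/c$ gives $\sum_xP(x)Q_\alpha(W_x\|\sigma)=c^\alpha<\infty$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

The concavity on $(-1,0)$ of the Petz and sandwiched auxiliary functions, of both
R\'enyi and Augustin type, follows from the single inequality \eqref{eq:key}. Its
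proof needs only the geometric mean and H\"older's inequality, and it does not
require the infimum over reference states to be attained. We leave two questions.
\begin{itemize}
\item Does Proposition~\ref{prop:key} hold in von Neumann algebras without a
semifinite trace? The regularization $\sigma^u+\eps$ is not available there.
\item Can the geometric mean be used to prove existence and uniqueness of the
Augustin mean in infinite dimensions, as asked in \cite{CGH22}?
\end{itemize}

\appendix

\section{Semifinite von Neumann Algebras}\label{app:vN}

Let $\mathcal M$ be a von Neumann algebra with a normal faithful semifinite trace
$\Tr$. Let $\mathcal S(\mathcal M)$ be the set of positive elements of
$L_1(\mathcal M)$ with unit trace. The definitions \eqref{eq:Q}, \eqref{eq:Ir} and
\eqref{eq:Ia} make sense without change.

\begin{theo}\label{theo:vN}
Proposition~\ref{prop:key} and Theorem~\ref{theo:main} hold with
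$\mathcal S(\mathcal M)$ in place of $\SH$.
\end{theo}

\begin{proof}
Densities may now be unbounded, so we compute in the $*$-algebra $L_0$ of
$\Tr$-measurable operators, and \emph{invertible} means invertible in $L_0$. The
properties of $\|\cdot\|_p$ listed in Section~\ref{sec:prelim} hold in $L_0$. On
positive elements, the square root preserves the order, inversion reverses it, and
order-bounded monotone sequences have a supremum and an infimum. For these standard
facts see \cite{FK86} and \cite[Section 1]{DDP93}. It follows that \eqref{eq:mean}
has the properties stated there, and the proof of Lemma~\ref{lemm:cs} is unchanged.
In particular $G_\eps\ge\eps$, so $G_\eps^{-1}$ is bounded.

We follow the proof of Proposition~\ref{prop:key} for general states, with $\eps$
running through $1,\frac12,\frac13,\dots$ and $G:=\inf_\eps G_\eps$. Three points
need to be checked.

\emph{The norm of $G$.} Let $e$ range over projections of finite trace. Then
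$\|eA_je+\eps e\|_{1/u_j}\to\|eA_je\|_{1/u_j}\le1$ by dominated convergence, so
$\|eGe\|_{1/u}\le1$. A projection $e\le\mathbf 1_{(1/n,\infty)}(G)$ satisfies
$eGe\ge e/n$, so $\Tr e\le n^{1/u}$ whenever $\Tr e$ is finite. By semifiniteness,
$\mathbf 1_{(1/n,\infty)}(G)$ itself has finite trace. Taking it as $e$ and letting
$n\to\infty$ gives $\|G\|_{1/u}\le1$.

\emph{The limit in \eqref{eq:resolvent}.} Let $R=\sup_\eps(G_\eps+\delta)^{-1}$.
Then $(G_1+\delta)^{-1}\le R\le(G+\delta)^{-1}$, and the lower bound makes $R$
invertible. We have $R^{-1}\le G_\eps+\delta$ for every $\eps$, hence
$R^{-1}\le G+\delta$. Thus $R=(G+\delta)^{-1}$.

\emph{The first inequality of \eqref{eq:chain} in the Petz case.} Here $H=G_\eps$.
The projection $e_n=\mathbf 1_{[1/n,n]}(\rho)$ has finite trace and commutes with
$\rho$, and $e_n\rho$ is bounded. By cyclicity of the trace,
\[
\Tr\big[e_n\rho^{v/2}H^{-1}\rho^{v/2}e_n\big]
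=\Tr\big[e_n\rho^{v_0/2}H^{-1}\rho^{v_1/2}e_n\big]
\le\big\|\rho^{v_0/2}H^{-1}\rho^{v_1/2}\big\|_1 .
\]
As $n\to\infty$, the left side increases to $\|\rho^{v/2}H^{-1}\rho^{v/2}\|_1$.

This proves Proposition~\ref{prop:key} for $\mathcal S(\mathcal M)$. The proof of
Theorem~\ref{theo:main} uses only that proposition and \eqref{eq:mono}.
\end{proof}

\section{Agreement with the Usual Definitions}\label{app:def}

We check that \eqref{eq:Q} gives the usual divergences for arbitrary densities, on
$\mathcal H$ or in $\mathcal M$. See \cite{Mos23} for a detailed treatment of these
divergences on infinite-dimensional Hilbert spaces.

In the Petz case, let $\nu$ be the measure on $(0,\infty)\times[0,\infty)$ given by
$\nu(E\times F)=\Tr[\mathbf 1_E(\rho)\mathbf 1_F(\sigma)]$. The expression under the
supremum in \eqref{eq:Q} is $\int x^\alpha(y^{\alpha-1}+\delta)^{-1}\,\mathrm d\nu(x,y)$.
As $\delta\downarrow0$ it increases to $\int x^\alpha y^{1-\alpha}\,\mathrm d\nu(x,y)$,
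which is Petz's quantity.

In the sandwiched case, let $f$ be the support projection of $\sigma$. The usual
value is $\|Y\|_\alpha^\alpha$ if $\rho=\sigma^{u/2}Y\sigma^{u/2}$ for some
$Y=fYf\in L_\alpha$, and $\infty$ otherwise. The expression in \eqref{eq:Q} equals
$\|Y_\delta\|_\alpha^\alpha$, where
$Y_\delta=(\sigma^u+\delta)^{-1/2}\rho\,(\sigma^u+\delta)^{-1/2}$, and it increases
as $\delta\downarrow0$. Put $h_\delta=\sigma^{u/2}(\sigma^u+\delta)^{-1/2}$, so that
$h_\delta\uparrow f$. If $Y$ exists, then $Y_\delta=h_\delta Yh_\delta\to Y$ in
$L_\alpha$, and the two values agree. Conversely, suppose that $Y_\delta$ is bounded
in $L_\alpha$. The identity $(1-f)Y_\delta(1-f)=\delta^{-1}(1-f)\rho(1-f)$ forces
$\rho=f\rho f$. Then $\sigma^{u/2}Y_\delta\sigma^{u/2}=h_\delta\rho h_\delta\to\rho$
in $L_1$, so any weak cluster point of $Y_\delta$ in the reflexive space $L_\alpha$
serves as $Y$.

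\end{document}
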